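# Average optimality of discounted economic MPC with a cost gap in place of dissipativity and controllability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linearly discounted economic model predictive control (MPC) without terminal conditions is known to be nearly average optimal if the system is strictly dissipative with respect to a periodic orbit and locally controllable there. For continuous data and compact constraints, we replace these hypotheses by one inequality: the best average cost attainable uniformly from the set of initial states must be strictly below the average cost of staying outside that set. For the linear discount, and for every other log-concave one, the scheme is then recursively feasible for long horizons. Its worst-case average cost converges, as the horizon grows, to the best value any controller can achieve. The inequality holds for every cost if the initial set is the whole state constraint set and this set is control invariant. The inequality cannot be made non-strict, and among absolutely continuous discounts only the log-concave ones give this guarantee for all problems. We also prove practical asymptotic stability of general compact sets under strict dissipativity, continuity of the storage function at the set, and an approximate tracking condition. This confirms the conjecture of Schwenkel, Hadorn, Müller and Allgöwer that stability does not require a minimal periodic orbit.

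## 1 Introduction

Economic MPC repeatedly minimizes an operating cost over a finite horizon and applies the first input of the solution [5]. Since no reference is prescribed, the best long-run operation may be a steady state, a periodic orbit or a non-periodic motion. It may also depend on the initial state [6]. The basic question is whether the closed loop finds this operation.

Terminal conditions ensure that it does [4, 7, 8], but designing them requires knowledge of the optimal operation. Without them, long horizons suffice for optimal steady states [9, 10], whereas for optimal periodic orbits they can fail [11]. Schwenkel, Hadorn, Müller and Allgöwer [1] repaired this failure by weighting the stage cost with a linearly decreasing discount. They proved near-optimal average performance [1, Thm. 10] and, for minimal orbits and continuous storage functions, practical asymptotic stability [1, Thm. 16]. For minimal orbits, further discounts were treated in [2], and convergence of the value functions in [3].

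The closed-loop guarantees in [1, 2] need a periodic optimal orbit, strict dissipativity and exact local controllability. This excludes, for instance, plants with quasi-periodic forcing or with an uncontrollable stable mode. Whether the scheme works for other optimal behaviors is left open in [1]. Stability of non-minimal orbits is conjectured in [1, Rem. 17], and has so far been obtained only with terminal conditions [4].

We show that the performance guarantee needs none of these three hypotheses. For continuous data and compact constraints, our results are as follows.

- Suppose that avoiding the set of initial states is, on average, strictly more expensive than the best cost attainable uniformly from that set. Then every log-concave discount gives recursive feasibility for long horizons and asymptotically optimal worst-case average cost (Theorems 9 and 10). If that cost is the global optimum, every absolutely continuous discount does so. This contains [1, Thm. 10].
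- If the state constraints are never violated by any input and the discount is log-concave, the worst-case guarantee holds with no further assumption. Moreover, the scheme is asymptotically optimal from every state at whose level the optimal average cost has an open sublevel set (Corollary 12).
- The worst-case guarantee fails for every discount in our class that is not log-concave (Theorem 13). It can also fail if the gap is zero (Examples 19 and 20).
- Strict dissipativity, continuity of the storage function at the optimal set and an approximate tracking condition imply practical asymptotic stability (Theorem 16). This proves the conjectures in [1, Rem. 17] and [2, Rem. 2] (Corollary 17).

Discounts that vary with the horizon are classical in dynamic programming [12]. The linear one generates a Halpern iteration [13] of the Bellman operator. For finite Markov decision processes, such iterations give errors of order $1/N$ [14, 15]. Those analyses compare the iterates with a bounded solution of the optimality equations. In our setting no such solution need exist, and the Bellman operator may take the value $+\infty$. Our gap condition resembles the near-monotonicity condition of average cost control [16]. From [1] we take the idea of building a candidate solution by changing the optimal one near the end of the horizon.

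Sections 2 and 3 describe the problem and the scheme. Sections 4, 5 and 6 treat feasibility, performance and stability. Examples and conclusions follow in Sections 7 and 8, and Section 9 collects the technical lemmas.

**Notation.** We write $\mathbb I_{[a,b]}$ for the integers in $[a,b]$ and $\|z\|_S$ for the distance from $z$ to a set $S$, and we set $\inf\emptyset=\infty$. The classes $\mathcal K_\infty$, $\mathcal L$ and $\mathcal{KL}$ are the usual comparison functions. Openness of sets of states is understood relative to the state constraint set.

## 2 Problem setup

We study the system
$$x(k+1)=f(x(k),u(k)),\qquad x(k)\in\mathbb X\subset\mathbb R^{n_x},\quad u(k)\in\mathbb U\subset\mathbb R^{n_u},$$
with stage cost $\ell$. For $T\in\mathbb N\cup\{\infty\}$, let $\mathbb U^T(x)$ be the set of input sequences of length $T$ whose solution $x_k=x_u(k,x)$ stays in $\mathbb X$, including at time $T$ if $T$ is finite. We call $(x_k,u_k)_{k<T}$ a *trajectory*. It *lies in* a set of states, or of state-input pairs, if it belongs to that set for all $k<T$. Define
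$$J_T(x,u)=\sum_{k=0}^{T-1}\ell(x_k,u_k),\qquad J^{\rm av}_\infty(x,u)=\limsup_{T\to\infty}\frac{J_T(x,u)}T ,$$
$$V^1_T(x)=\inf_{u\in\mathbb U^T(x)}J_T(x,u),\qquad V^{\rm av}(x)=\inf_{u\in\mathbb U^\infty(x)}J_\infty^{\rm av}(x,u).$$
We use the same notation for feedback laws.

**Assumption 1 (Continuity and compactness).** The sets $\mathbb X$ and $\mathbb U$ are compact, and $f$ and $\ell$ are continuous on $\mathbb X\times\mathbb U$.

**Definition 2 (Upper and lower average cost).** For $S\subseteq\mathbb X$, let
$$\overline\ell(S)=\limsup_{T\to\infty}\frac1T\sup_{x\in S}V_T^1(x),$$
$$\underline\ell(S)=\liminf_{T\to\infty}\frac1T\inf\{J_T(x,u):\text{the trajectory lies in }S\}.$$
The globally optimal average cost is $\ell^\star=\underline\ell(\mathbb X)$.

Thus $\overline\ell(S)$ is the best average cost that can be guaranteed for all initial states in $S$, and $\underline\ell(S)$ is the best one possible without leaving $S$. Clearly $\overline\ell(S)\ge\ell^\star$ for $S\neq\emptyset$. If an infinite trajectory exists, then $\ell^\star=\min_xV^{\rm av}(x)$, by Lemma 26 with $Z_n=\mathbb X\times\mathbb U$, $g=\ell$ and $c=\ell^\star$.

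**Assumption 3 (Cost gap).** The set of initial states $\mathbb X_0\subseteq\mathbb X$ is nonempty and satisfies
$$\overline\ell(\mathbb X_0)<\underline\ell(\mathbb X\setminus\mathbb X_0).$$

The set $\mathbb X_0$ need not be closed or invariant, and the controller does not use it. If $\mathbb X$ is control invariant, then $\mathbb X_0=\mathbb X$ satisfies Assumption 3 for every cost, because the right-hand side is $+\infty$.

For comparison we record the hypotheses of [1]. They are used only in Corollary 17 and Lemma 28.

**Assumption 4 (Periodic setting of [1]).** There is a $p^\star$-periodic trajectory with average cost $\ell^\star$. Its set of state-input pairs $\Omega$, with state projection $\Omega_{\mathbb X}$, has the following properties.

(a) There are $\lambda:\mathbb X\to[-\bar\lambda,\bar\lambda]$ and $\alpha\in\mathcal K_\infty$ such that, for all $x\in\mathbb X$ and $u\in\mathbb U^1(x)$,
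$$\tilde\ell(x,u):=\ell(x,u)-\ell^\star+\lambda(x)-\lambda(f(x,u))\ \ge\ \alpha(\|(x,u)\|_\Omega).\tag{1}$$

(b) There are $\kappa>0$, $M'\in\mathbb N$ and $\rho\in\mathcal K_\infty$ such that any $x,y\in\mathbb X$ within distance $\kappa$ of the same point of $\Omega_{\mathbb X}$ are joined by a trajectory of length $M'$. This trajectory stays within distance $\rho(\max\{\|x\|_{\Omega_{\mathbb X}},\|y\|_{\Omega_{\mathbb X}}\})$ of $\Omega$.

In [1], $\ell^\star$ is defined as the average cost of the orbit. Summing (1) shows that the two definitions agree. The orbit is *minimal* if it visits no state twice within a period.

## 3 Discounted MPC scheme

**Assumption 5 (Discount function).** The function $\beta:[0,1]\to[0,1]$ is absolutely continuous, non-increasing and positive on $[0,1)$, with $\beta(0)=1$ and $\beta(1)=0$.

This covers the linear discount $\beta(\xi)=1-\xi$ of [1] and all discounts admitted in [2]. For a horizon $N$, put
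$$\beta_k=\beta(k/N),\qquad d_k=\beta_{k-1}-\beta_k,\qquad \Delta_N=\max_{k\in\mathbb I_{[1,N]}}d_k .$$
Then $\sum_{k=1}^Nd_k=1$ and $\Delta_N\to0$. The optimal control problem (OCP) is
$$V_N^\beta(x)=\inf_{u\in\mathbb U^N(x)}\sum_{k=0}^{N-1}\beta_k\,\ell(x_k,u_k).\tag{2}$$
By Assumption 1, it has a minimizer whenever it is feasible. The feedback $\mu_N^\beta(x)$ is the first input of a minimizer. All results hold for every choice of minimizer.

We call $\beta$ *log-concave* if $\ln\beta$ is concave on $[0,1)$. Examples are $1-\xi$, $\min\{1,2-2\xi\}$ and $1-\xi^q$ with $q\ge1$.

**Assumption 6 (Discount and cost level).** At least one of the following holds:

(a) $\beta$ is log-concave;

(b) $\overline\ell(\mathbb X_0)=\ell^\star$.

## 4 Recursive feasibility

Without dissipativity there is no turnpike to work with. We use the visits of a trajectory to $\mathbb X_0$ instead.

**Definition 7 (Excursion, certificate).** A trajectory of length $T$ is an *excursion from* $S$ if $x_k\notin S$ for all $k\in\mathbb I_{[1,T-1]}$. A triple $(a,b,B)$ with $a<b$ and $B>0$ is a *certificate* for $\mathbb X_0$ if:

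- (C1) every $x\in\mathbb X_0$ has an input $u\in\mathbb U^\infty(x)$ with $J_T(x,u)\le aT+B$ for all $T$;
- (C2) every excursion from $\mathbb X_0$ satisfies $J_T\ge bT-B$.

A certificate implies $\overline\ell(\mathbb X_0)\le a<b\le\underline\ell(\mathbb X\setminus\mathbb X_0)$. Lemma 21 gives the converse for strict inequalities.

We repeatedly use Abel's inequality. If $w_1\ge\dots\ge w_T\ge0$ and all partial sums of $g_1,\dots,g_T$ are at most $A$, then
$$\sum_{k=1}^T w_kg_k\le Aw_1.\tag{3}$$
Given a certificate, let $W=V_N^\beta-a\sum_{k=0}^{N-1}\beta_k$. By (C1) and (3), $W\le B$ on $\mathbb X_0$.

**Lemma 8 (Bounded value along the closed loop).** Let $(a,b,B)$ be a certificate and $0\le\eta\le b-a$. Suppose that every $x$ with $W(x)\le2B$ satisfies
$$W\big(f(x,\mu_N^\beta(x))\big)\le W(x)-\big(\ell(x,\mu_N^\beta(x))-a\big)+\eta.\tag{4}$$
Then $W(x_t)\le2B$ for all $t$ along every closed loop that starts in $\mathbb X_0$.

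*Proof.* The claim holds at time $0$. Assume it up to time $t$, and let $s\le t$ be the last time with $x_s\in\mathbb X_0$. The closed loop from $s$ to $t+1$ is an excursion. Summing (4) and using (C2) gives
$$W(x_{t+1})\le W(x_s)+B-(b-a-\eta)(t+1-s)\le2B.\qquad\square$$

**Theorem 9 (Recursive feasibility).** Let Assumptions 1, 3, 5 and 6 hold and let $c>\overline\ell(\mathbb X_0)$. Then there is $N_0$ such that, for all $N\ge N_0$ and $x_0\in\mathbb X_0$, the OCP (2) is feasible along the closed loop $(x_t,u_t)$ and
$$V_N^\beta(x_{t+1})-V_N^\beta(x_t)\le c-\ell(x_t,u_t)\qquad\text{for all }t.\tag{5}$$

*Proof.* The technical steps are Lemmas 21, 22, 23 and 25. Choose $b$ with
$$\overline\ell(\mathbb X_0)<b<\min\{c,\underline\ell(\mathbb X\setminus\mathbb X_0)\},$$
put $\eta=(b-\overline\ell(\mathbb X_0))/2$, and choose $a$ with $0<a-\overline\ell(\mathbb X_0)<\eta$. Under Assumption 6(b), require in addition that $a\le\ell^\star+\epsilon$, where $\epsilon$ is given by Lemma 25 for the accuracy $\eta/2$. Lemma 21 provides a certificate $(a,b,B)$.

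Let $N$ be large and $W(x)\le2B$. Lemma 22 gives (4) with $E+K\Delta_N$ in place of $\eta$. Here $K$ is independent of $N$ and $x$, and
$$E=\sum_{k=1}^{N-1}d_k\big(\ell(x_k,u_k)-a\big)$$
is evaluated along the optimal prediction. It is the error caused by shifting the weights one step.

By Lemma 23 in case (a), and by Lemma 25 in case (b), $E\le\eta/2$ for large $N$, uniformly in $x$. Hence (4) holds for large $N$. Since $a+\eta<b$, Lemma 8 shows that $W$ stays finite, so the OCP stays feasible. Since $a+\eta<c$, inequality (4) implies (5). $\square$

## 5 Optimal asymptotic average performance

The following is our main result. Its lower bound holds for every controller, so the discounted scheme is asymptotically min–max optimal.

**Theorem 10 (Asymptotic average performance).** Let Assumptions 1, 3, 5 and 6 hold. Then there are $\delta\in\mathcal L$ and $N_0$ such that, for all $N\ge N_0$,
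$$\overline\ell(\mathbb X_0)\ \le\ \limsup_{T\to\infty}\ \sup_{x\in\mathbb X_0}\frac{J_T(x,\mu_N^\beta)}T\ \le\ \overline\ell(\mathbb X_0)+\delta(N).\tag{6}$$
In particular, $J_\infty^{\rm av}(x,\mu_N^\beta)\le\overline\ell(\mathbb X_0)+\delta(N)$ for all $x\in\mathbb X_0$.

If $\beta$ is log-concave and Lipschitz and there is a certificate with $a=\overline\ell(\mathbb X_0)$, then one can take $\delta(N)=O(\ln N/N)$.

*Proof.* The lower bound follows from $J_T(x,\mu_N^\beta)\ge V_T^1(x)$.

Wherever $V_N^\beta$ is finite, $|V_N^\beta|\le N\max|\ell|$. Summing (5) therefore gives
$$J_T(x,\mu_N^\beta)\le cT+2N\max|\ell|\qquad\text{for }x\in\mathbb X_0,\ N\ge N_0(c).$$
As $c>\overline\ell(\mathbb X_0)$ is arbitrary, the middle term of (6) converges to $\overline\ell(\mathbb X_0)$ as $N\to\infty$. Let $\delta\in\mathcal L$ be a majorant of the difference.

For the rate, apply Lemmas 22 and 23 to the given certificate. Since $\Delta_N=O(1/N)$, they give (4) with $\eta=O(\ln N/N)$. For large $N$, Lemma 8 applies, and we sum as before with $c=a+\eta$. $\square$

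Assumption 3 involves limits that are uniform in the initial state. Next we derive it from pointwise conditions. Call $u\in\mathbb U^\infty(x)$ *regular* if, for every $T$ and every sequence $y_j\to x$ in $\mathbb X$, there are inputs $v_j\in\mathbb U^T(y_j)$, for large $j$, with $v_j(k)\to u(k)$ for all $k<T$. This holds, for example, if $x_u(k,x)$ lies in the interior of $\mathbb X$ in $\mathbb R^{n_x}$ for all $k\ge1$.

**Theorem 11 (Open basins).** Let Assumptions 1 and 5 hold, let $c\in\mathbb R$, and suppose that $\beta$ is log-concave or $c=\ell^\star$. Let $D\subseteq\mathbb X$ be an open set such that:

(i) every infinite trajectory with $J_\infty^{\rm av}\le c$ visits $D$;

(ii) for all $x\in D$ and $c'>c$ there is a regular input with $J_\infty^{\rm av}(x,u)<c'$.

Then every nonempty compact $S\subseteq D$ admits $N_0$ and $\delta\in\mathcal L$ such that, for $N\ge N_0$ and $x\in S$, the scheme is recursively feasible and $J_\infty^{\rm av}(x,\mu_N^\beta)\le c+\delta(N)$.

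*Proof.* Let $D_n=\{x\in\mathbb X:\|x\|_{\mathbb X\setminus D}>1/n\}$. By (i), Lemma 26 applies to $Z_n=(\mathbb X\setminus D_n)\times\mathbb U$ and $g=\ell$. It yields $n$ with $\underline\ell(\mathbb X\setminus D_n)>c$. Increase $n$ until $S\subseteq D_n$, and let $\mathbb X_0\subseteq D$ be the closure of $D_n$.

Take any $a$ with $c<a<\underline\ell(\mathbb X\setminus D_n)$. By Lemma 21(i), there is $B_1$ such that all excursions from $D_n$ satisfy $J_T\ge aT-B_1$. For $x\in\mathbb X_0$, condition (ii) gives a regular input $u$ and a time $T$ with $J_T(x,u)<aT-B_1$.

This trajectory is not an excursion from $D_n$, so there is a last $\tau\in\mathbb I_{[1,T]}$ with $x_\tau\in D_n$. The remaining piece is an excursion, hence $J_\tau(x,u)<a\tau$. Since $u$ is regular and $D_n$ is open, every state near $x$ can likewise be steered into $D_n$ in $\tau$ steps at a cost below $a\tau$.

Finitely many such neighborhoods cover $\mathbb X_0$. Concatenating the corresponding pieces gives $\overline\ell(\mathbb X_0)\le a$. Letting $a\downarrow c$, we obtain
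$$\ell^\star\le\overline\ell(\mathbb X_0)\le c<\underline\ell(\mathbb X\setminus\mathbb X_0).$$
Assumptions 3 and 6 therefore hold, and Theorems 9 and 10 apply. $\square$

**Corollary 12 (Regular constraints).** Let Assumptions 1 and 5 hold and let $\beta$ be log-concave. Suppose that $x\mapsto\mathbb U^1(x)$ is lower semicontinuous with nonempty values, as is the case if $f(\mathbb X\times\mathbb U)\subseteq\mathbb X$. Then
$$\lim_{N\to\infty}\ \sup_{x\in\mathbb X}J_\infty^{\rm av}(x,\mu_N^\beta)=\sup_{x\in\mathbb X}V^{\rm av}(x).$$
Moreover, $J_\infty^{\rm av}(x,\mu_N^\beta)\to V^{\rm av}(x)$ for every $x$ such that $\{y:V^{\rm av}(y)\le V^{\rm av}(x)\}$ is open.

*Proof.* By induction on $T$, every feasible input is regular. For the first claim, apply Theorem 11 with $c=\sup V^{\rm av}$ and $D=S=\mathbb X$. For the second, take $c=V^{\rm av}(x)$, $D=\{V^{\rm av}\le c\}$ and $S=\{x\}$. A trajectory with $J_\infty^{\rm av}\le c$ starts in $D$, so (i) holds. The reverse inequalities follow from the definition of $V^{\rm av}$. $\square$

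In particular, under the hypotheses of Corollary 12, the scheme is asymptotically optimal whenever the optimal average cost does not depend on the initial state.

We now show that log-concavity cannot be weakened. In economics, log-convex discounts describe decreasing impatience [17], and present bias is known to make naive planners procrastinate [18]. Our construction turns this mechanism into a permanent loss.

**Theorem 13 (Necessity of log-concavity).** Let $\beta$ satisfy Assumption 5 and not be log-concave. Then there is a problem satisfying Assumption 1, $f(\mathbb X\times\mathbb U)\subseteq\mathbb X$ and $\overline\ell(\mathbb X)=0$, with a state $x_{\rm w}$ and a number $w>0$ such that
$$V^{\rm av}(x_{\rm w})=0\qquad\text{and}\qquad J_\infty^{\rm av}(x_{\rm w},\mu_N^\beta)=w\quad\text{for infinitely many }N.$$

*Proof.* Since $\ln\beta$ is continuous and not concave, there is a smooth $G_0\ge0$ with compact support in $(0,1)$ such that
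$$0<\int_0^1G_0''\ln\beta=-\int_0^1G_0'\,\beta'/\beta .$$
Add to $G_0$ a small multiple of a smooth nonnegative function that equals $1$ near $0$ and $0$ near $1$. This gives $G\ge0$ with $G(0)>0$ and $G(1)=0$, such that $q=G'/\beta$ is continuous, has compact support in $(0,1)$, and satisfies
$$2w:=-\int_0^1\beta'q>0.$$

Let $H=\{0\}\cup\{1/j!:j\ge1\}$, $\mathbb U=H\cup\{2\}$, $x_{\rm w}=(2,0)$ and $\mathbb X=\{x_{\rm w}\}\cup(H\times[0,1])$. For $h,v\in H$, define
$$f(x_{\rm w},2)=x_{\rm w},\qquad f(x_{\rm w},h)=(h,0),$$
$$f((h,s),v)=(h,\min\{s+h,1\}),\qquad f((h,s),2)=(0,0),$$
and set $\ell(x_{\rm w},\cdot)=w$ and $\ell((h,s),\cdot)=q(s)$. Thus one can wait at cost $w$, start a project at speed $h$, and abandon it at any time. Assumption 1 holds.

The state $(0,0)$ is absorbing, has zero cost, and is reachable from every state in one step. Hence $\overline\ell(\mathbb X)=0$. A trajectory from $x_{\rm w}$ either waits forever or has finitely many nonzero costs, so $V^{\rm av}(x_{\rm w})=0$.

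Let $N=j!$ with $j\to\infty$. An input that starts a project at once, at speed $h$, has discounted cost
$$w+\sum_{k=1}^{k_0}\beta_k\,q(\min\{(k-1)h,1\})$$
for some $k_0<N$. There are three cases.

- If $h>1/N$, at most $N/j+1$ terms of the sum are nonzero.
- If $h<1/N$, all arguments of $q$ are at most $1/(j+1)$, so the sum vanishes for large $j$.
- If $h=1/N$, the sum is a Riemann sum equal to $N(G(k_0/N)-G(0))+o(N)$, uniformly in $k_0$.

In every case the cost is at least $-NG(0)-o(N)$.

Now wait $\lfloor\tau N\rfloor$ steps, for a small $\tau>0$, and then run the whole project at speed $1/N$. This costs $N\Phi(\tau)+o(N)$, where
$$\Phi(\tau)=w\int_0^\tau\beta+\int_{\operatorname{supp}q}\beta(\tau+s)q(s)\,ds .$$
We have $\Phi(0)=-G(0)$ and $\Phi'(0+)=w+\int_0^1\beta'q=-w$. Fix $\tau$ with $\Phi(\tau)<-G(0)$. For large $j$, every minimizer then begins by waiting, and the closed loop stays at $x_{\rm w}$ forever. $\square$

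## 6 Practical asymptotic stability

For stability we do assume strict dissipativity, but with respect to a general set. Exact controllability is replaced by approximate tracking.

**Assumption 14 (Strict dissipativity with respect to a set).** The compact set $\Omega\subseteq\mathbb X\times\mathbb U$ contains an infinite trajectory. Inequality (1) holds with some $\alpha\in\mathcal K_\infty$ and some $\lambda:\mathbb X\to[-\bar\lambda,\bar\lambda]$ that is continuous at every point of the state projection $\Omega_{\mathbb X}$.

**Assumption 15 (Approximate tracking).** For every infinite trajectory $(z_k,v_k)$ in $\Omega$ and every $\epsilon>0$, there are $r>0$ and $M$ with the following property. Each $x\in\mathbb X$ with $\|x\|_{\Omega_{\mathbb X}}\le r$ admits $u\in\mathbb U^\infty(x)$ and $\tau\in\mathbb I_{[0,M]}$ such that
$$\sum_{k=0}^\infty\tilde\ell(x_k,u_k)\le\epsilon\qquad\text{and}\qquad\|x_{\tau+k}-z_k\|\le\epsilon\quad\text{for all }k\ge0.$$

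For $C>0$, let $\mathbb X_C$ be the set of states from which some infinite trajectory satisfies $\sum_k\tilde\ell(x_k,u_k)\le C$. Put
$$\lambda^\star=\inf\Big\{\limsup_{T\to\infty}\frac1T\sum_{k<T}\lambda(z_k):(z_k,v_k)\text{ is an infinite trajectory in }\Omega\Big\}.$$

The proof in [1] uses the value function of the rotated problem. Minimality enters when that function is compared with $V_N^\beta$. We avoid the comparison by working with
$$\tilde W(x)=V_N^\beta(x)-\ell^\star\sum_{k=0}^{N-1}\beta_k+\lambda(x)-\lambda^\star .$$
Summation by parts, as in [1, Lemma 21], gives
$$\tilde W(x)=\inf_{u\in\mathbb U^N(x)}\Big[\sum_{k=0}^{N-1}\beta_k\tilde\ell(x_k,u_k)+\sum_{k=1}^Nd_k\big(\lambda(x_k)-\lambda^\star\big)\Big].\tag{7}$$

**Theorem 16 (Practical asymptotic stability).** Let Assumptions 1, 5, 14 and 15 hold and let $C>0$. Then $\mathbb X_C$ has a certificate with $a=\ell^\star$, so Theorems 9 and 10 apply with $\mathbb X_0=\mathbb X_C$ and $\overline\ell(\mathbb X_0)=\ell^\star$.

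Moreover, there are $\phi\in\mathcal{KL}$, $\nu\in\mathcal L$ and $N_0$ such that, for all $N\ge N_0$ and $x_0\in\mathbb X_C$, the closed loop satisfies
$$\|(x_t,u_t)\|_\Omega\le\max\{\phi(\|x_0\|_{\Omega_{\mathbb X}},t),\ \nu(N)\}\qquad\text{for all }t.\tag{8}$$

*Proof.* By Assumption 15, $\mathbb X_C$ contains all states within some distance $r_0>0$ of $\Omega_{\mathbb X}$. Along any trajectory,
$$J_T-T\ell^\star=\sum_{k<T}\tilde\ell(x_k,u_k)-\lambda(x_0)+\lambda(x_T).$$
Hence $(\ell^\star,\ \ell^\star+\alpha(r_0),\ C+2\bar\lambda+\alpha(r_0))$ is a certificate.

We claim that every $\epsilon>0$ admits $r>0$, $T$ and $N'$ such that, for $N\ge N'$,
$$\|(x_t,u_t)\|_\Omega\le\epsilon\qquad\text{whenever }\|x_0\|_{\Omega_{\mathbb X}}\le r\text{ or }t\ge T.\tag{9}$$
Put $\eta=\alpha(\epsilon)/4$. By Lemma 27 there is $r>0$ such that, for large $N$, we have $\tilde W\ge-\eta$ everywhere and $\tilde W(x)\le\eta$ for $\|x\|_{\Omega_{\mathbb X}}\le r$. Theorem 9 gives, for large $N$,
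$$\tilde W(x_{t+1})\le\tilde W(x_t)-\tilde\ell(x_t,u_t)+\min\{\eta,\alpha(r)/2\}.\tag{10}$$
If $\|x_t\|_{\Omega_{\mathbb X}}\le r$, then $\tilde W(x_{t+1})\le2\eta$. Otherwise $\tilde W$ decreases by at least $\alpha(r)/2$. So the closed loop never leaves $\{\tilde W\le2\eta\}$ once it has entered this set.

By (7), $\tilde W(x_0)\le C+2\bar\lambda$. The set is therefore entered by time $T=\lceil2(C+2\bar\lambda)/\alpha(r)\rceil$, and at time $0$ if $\|x_0\|_{\Omega_{\mathbb X}}\le r$. From then on, (10) gives $\tilde\ell(x_t,u_t)\le4\eta=\alpha(\epsilon)$. This proves (9).

To obtain (8), let $R>0$ bound $\|\cdot\|_\Omega$ on $\mathbb X\times\mathbb U$ and put $\epsilon_j=2^{-j}R$. For $j\ge1$, take $r_j,T_j,N_j$ from (9) for $\epsilon_j$. We may assume that $r_j\downarrow0$ and $T_j,N_j\uparrow\infty$ strictly. Interpolation gives $\chi\in\mathcal K_\infty$ and $\psi,\nu\in\mathcal L$ with
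$$\chi(r_j)=\psi(T_j)=\nu(N_j)=\epsilon_{j-1}.$$
Let $N\ge N_0:=N_1$ and suppose $\|(x_t,u_t)\|_\Omega\in(\epsilon_j,\epsilon_{j-1}]$. By (9), either $N<N_j$, or both $\|x_0\|_{\Omega_{\mathbb X}}>r_j$ and $t<T_j$. In both cases (8) holds with $\phi(s,t)=\sqrt{\chi(s)\psi(t)}$. $\square$

**Corollary 17 (Periodic operation).** Let Assumptions 1, 4 and 5 hold. The orbit need not be minimal, and $\lambda$ need not be continuous. Then, for every $C>0$ and all large $N$, the scheme is recursively feasible from $\mathbb X_C$, satisfies (8), and achieves
$$J_\infty^{\rm av}(x,\mu_N^\beta)\le\ell^\star+\delta(N)\qquad\text{for all }x\in\mathbb X_C,$$
with $\delta\in\mathcal L$. For log-concave Lipschitz discounts, $\delta(N)=O(\ln N/N)$. For the linear discount, each set $\mathbb X_{\rm pi}$ on which [1, Thms. 10 and 16] are stated is contained in some $\mathbb X_C$.

*Proof.* Combine Lemma 28 with Theorems 10 and 16. $\square$

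## 7 Examples

The first example lies outside the setting of [1, 2]. The other two show what can happen when the gap closes.

**Example 18 (Quasi-periodic forcing and a slow mode).** Let $x=(y,\theta,z)\in[0,1]\times S^1\times[-1,1]$ and $u\in\{0,1\}$, with
$$y^+=\frac{y+u}2,\qquad\theta^+=R\theta,\qquad z^+=\frac z{1+|z|},$$
where $R$ is an irrational rotation of the unit circle $S^1$. There is no periodic orbit, and neither $\theta$ nor $z$ can be controlled.

Let $\ell$ be any continuous cost, and let $x,x'$ be two states. Starting from $x'$, wait until the phase is within $\epsilon$ of the phase of $x$, and then copy an input for $x$. The differences in $y$ and $z$ tend to zero, and the phase difference stays at most $\epsilon$. By uniform continuity, $V^{\rm av}(x')\le V^{\rm av}(x)$, so $V^{\rm av}\equiv\ell^\star$. Theorem 11 with $D=\mathbb X$ shows that every discount satisfying Assumption 5 is asymptotically optimal, uniformly on $\mathbb X$.

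For costs $\ell=\ell_0(y,\theta,u)+z$, no bounded storage function gives even $\tilde\ell\ge0$. Such a function would imply $J_T\ge T\ell^\star-2\bar\lambda$ for all trajectories. Changing $z_0$ from $0$ to $-1$ lowers $J_T$ by $\sum_{k=1}^T1/k$. For a large fixed $T$, every trajectory in the invariant set $\{z=0\}$ would then satisfy $J_T\ge T\ell^\star+1$. This contradicts $V^{\rm av}\equiv\ell^\star$.

**Example 19 (Zero gap, loss of performance).** Let $x^+=(1-u)x$, $\mathbb X=\mathbb U=[0,1]$ and $\ell=-x(1+\sqrt u)$. Since $\sum_kx_ku_k\le1$, the Cauchy–Schwarz inequality gives $J_T(x,u)\ge-Tx-\sqrt T$. Hence $V^{\rm av}(x)=-x$, attained by $u\equiv0$. For $\mathbb X_0=\{1\}$, both sides of Assumption 3 equal $-1$.

The OCP is homogeneous in $x$. For $x>0$, its first input maximizes $\sqrt u-A_Nu$ on $[0,1]$, where $A_N\ge0$ does not depend on $x$. This input is a positive constant, so $x_t\to0$ and $J_\infty^{\rm av}(x,\mu_N^\beta)=0$ for every $N$. Thus neither strictness in Assumption 3 nor openness in Corollary 12 can be dropped.

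**Example 20 (Zero gap, loss of feasibility).** Let $x^+=2x+u$, $\mathbb X=[0,2]$, $\mathbb U=[-1,0]$ and $\ell=-x$. Every trajectory of length $T$ satisfies $x_k\le1+2^{k-T}$, and every $x\in[0,1]$ is a steady state. For $\mathbb X_0=\{1\}$, both sides of Assumption 3 again equal $-1$.

For $N\ge2$, the optimal prediction from $x=1$ attains these bounds for all $k\ge1$. The next state is therefore $1+2^{1-N}>1+2^{-N}$, and the OCP is infeasible there.

## 8 Discussion and conclusion

For continuous problems with compact constraints, a strict cost gap suffices for recursive feasibility and asymptotic min–max average optimality of economic MPC with a log-concave discount. The linear discount of [1] thus works far beyond periodic operation, and log-concavity is exactly the property that makes this guarantee hold for all problems. Dissipativity is used only for stability, where neither periodicity nor minimality is needed.

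Several questions remain.

- Theorem 10 gives a rate only when the optimal level has a certificate, and we do not claim that this rate is sharp.
- When the gap is zero, Examples 19 and 20 rule out a general guarantee. It would be useful to know which modifications of the scheme help there.
- We assume an exact model and globally optimal solutions of the OCP. Disturbances and inexact optimization are not covered.

## 9 Technical parts of the proofs

Assumptions 1 and 5 hold throughout this section. Lemmas 21–25 serve Theorem 9, Lemma 26 serves Theorems 11 and 16, and Lemmas 27 and 28 complete Section 6.

**Lemma 21 (Existence of certificates).**

(i) If $S\subseteq\mathbb X$ and $b<\underline\ell(\mathbb X\setminus S)$, there is $B_1>0$ such that every excursion from $S$ satisfies $J_T\ge bT-B_1$.

(ii) If $\mathbb X_0\ne\emptyset$ and $\overline\ell(\mathbb X_0)<a<b<\underline\ell(\mathbb X\setminus\mathbb X_0)$, then $(a,b,B)$ is a certificate for some $B$.

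*Proof.* (i) All sufficiently long trajectories in $\mathbb X\setminus S$ satisfy $J_T\ge bT$. Shorter trajectories, and the first step of an excursion, contribute bounded amounts.

(ii) Take $B_1$ from (i) and fix $T$ with $\sup_{\mathbb X_0}V_T^1<aT-B_1$. For $x\in\mathbb X_0$, take a minimizer for $V_T^1(x)$, and let $\tau\in\mathbb I_{[0,T]}$ be the last time with $x_\tau\in\mathbb X_0$. The remaining piece is an excursion, so
$$J_\tau<aT-B_1-\big(b(T-\tau)-B_1\big)\le a\tau .$$
In particular $\tau\ge1$. Concatenating such returns to $\mathbb X_0$ gives (C1). We may take $B=B_1+T\max|\ell-a|$. $\square$

In Lemmas 22, 23 and 25, $(a,b,B)$ is a certificate and
$$\gamma=b-a,\qquad m=\lceil3B/\gamma\rceil,\qquad L=\max|\ell-a|.$$
The horizon is so large that $2m\Delta_N<1$. The state $x$ satisfies $W(x)\le2B$, and $(x_k,u_k)$ is an optimal trajectory of (2) from $x$. We write
$$g_k=\ell(x_k,u_k)-a,\qquad F_k=\sum_{j=k}^{N-1}\beta_jg_j,\qquad E=\sum_{k=1}^{N-1}d_kg_k,$$
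so that $F_0=W(x)$ and $F_N=0$.

**Lemma 22 (Tail bounds and candidate solution).** With $K=(2m+1)(2B+L)$,
$$F_k\le3B(\beta_k+m\Delta_N)\qquad\text{for }k\in\mathbb I_{[1,N]},\tag{11}$$
$$W(x_1)\le W(x)-g_0+E+K\Delta_N.\tag{12}$$

*Proof.* Call $i\in\mathbb I_{[0,N-1]}$ *marked* if $i=0$ or $x_i\in\mathbb X_0$. Every marked $i$ satisfies $F_i\le2B\beta_i$. For $i=0$ this is the hypothesis. For $x_i\in\mathbb X_0$, the tail could be replaced by the input from (C1), so optimality and (3) give $F_i\le B\beta_i$.

Let $k\ge1$ and let $i$ be the last marked index below $k$. The piece from $i$ to $k$ and all its initial pieces are excursions. By (C2), the partial sums of $\gamma-g_j$ starting at $i$ are at most $B$. Hence (3) gives
$$\sum_{j=i}^{k-1}\beta_jg_j\ge\gamma\sum_{j=i}^{k-1}\beta_j-B\beta_i,\qquad\text{and so}\qquad F_k\le3B\beta_i-\gamma\sum_{j=i}^{k-1}\beta_j.\tag{13}$$
If $k-i\le m$, then $\beta_i\le\beta_k+m\Delta_N$. If $k-i>m$, then
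$$\gamma\sum_{j=i}^{k-1}\beta_j\ge3B\beta_{i+m}\ge3B(\beta_i-m\Delta_N).$$
In both cases (11) follows.

Let $P$ be the last marked index. For $k=N$, (13) gives $F_P\ge-B\beta_P$ and $\sum_{j=P}^{N-1}\beta_j\le m\beta_P$. Therefore
$$\beta_P^2=\sum_{j=P}^{N-1}d_{j+1}(\beta_j+\beta_{j+1})\le2m\Delta_N\beta_P .$$
Thus $\beta_P\le2m\Delta_N<1$, which forces $P\ge1$ and $x_P\in\mathbb X_0$.

From $x_1$, apply $u_1,\dots,u_{P-1}$ and then the input from (C1) at $x_P$. This candidate is feasible, and (3) gives
$$W(x_1)\le\sum_{k=1}^{P-1}\beta_{k-1}g_k+B\beta_{P-1}=W(x)-g_0+E-F_P-\sum_{k=P}^{N-1}d_kg_k+B\beta_{P-1}.$$
The last three terms add up to at most $(2B+L)\beta_{P-1}$, and $\beta_{P-1}\le(2m+1)\Delta_N$. $\square$

**Lemma 23 (Shift error for log-concave discounts).** If $\beta$ is log-concave, then
$$E\le(3B+L)\,\Delta_N(1-\ln\Delta_N)+3Bm\Delta_N .$$

*Proof.* Put $h_0=0$ and $h_k=d_k/\beta_{k-1}=1-\beta_k/\beta_{k-1}$ for $k\ge1$. Log-concavity gives $0=h_0\le h_1\le\dots\le h_N=1$. For $s\in(\beta_k,\beta_{k-1}]$ we have $h_k\le\min\{1,\Delta_N/s\}$. Hence
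$$I:=\sum_{k=1}^Nh_kd_k\le\int_0^1\min\{1,\Delta_N/s\}\,ds=\Delta_N(1-\ln\Delta_N).$$
Since $d_k=h_k\beta_k+h_kd_k$, summation by parts yields
$$E\le\sum_{k=1}^{N-1}h_k(F_k-F_{k+1})+LI=\sum_{k=1}^{N-1}(h_k-h_{k-1})F_k+LI .$$
The coefficients $h_k-h_{k-1}$ are nonnegative and sum to at most $1$, so the one-sided bound (11) can be inserted. The claim then follows from
$$\sum_{k=1}^{N-1}(h_k-h_{k-1})\beta_k=\sum_{k=1}^{N-1}h_kd_{k+1}\le I.\qquad\square$$

**Lemma 24 (Averaging).** For all $\eta,\Gamma>0$ there is $\sigma\in(0,1]$ such that the following holds for all large $N$. If $e_1,\dots,e_N\in[-\Gamma,\Gamma]$ and $\sum_{k=i}^je_k\le\sigma N$ for all $1\le i\le j\le N$, then $\sum_{k=1}^Nd_ke_k\le\eta$.

*Proof.* We have $\sum_kd_ke_k=\int_0^1(-\beta'(\xi))\,e_{\lceil N\xi\rceil}\,d\xi$. Choose a step function $\sum_ic_i\mathbf 1_{I_i}$, with finitely many intervals $I_i$ and $c_i\ge0$, within $L^1$-distance $\eta/(2\Gamma)$ of $-\beta'$.

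The integral of $e_{\lceil N\xi\rceil}$ over any interval is at most $\sigma+2\Gamma/N$. For $N\ge2\Gamma/\sigma$ we thus get $\sum_kd_ke_k\le\eta/2+2\sigma\sum_ic_i$. Choose $\sigma$ so small that the last term is at most $\eta/2$. $\square$

**Lemma 25 (Shift error at the globally optimal level).** For every $\eta>0$ there is $\epsilon>0$, independent of the certificate, such that the following holds. If $a\le\ell^\star+\epsilon$, then $E\le\eta$ for all large $N$, uniformly in $x$.

*Proof.* Let $\Gamma=2\max|\ell|+1$, take $\sigma$ from Lemma 24, and put
$$\xi_0=1-\frac\sigma{2\Gamma},\qquad\epsilon=\frac{\sigma\beta(\xi_0)}{12}.$$
Since $\ell^\star\le a\le\ell^\star+1$, we have $|g_k|\le\Gamma$.

By the definition of $\ell^\star$, there is $B'\ge0$ such that all trajectories satisfy $J_T\ge(\ell^\star-\epsilon)T-B'$. So (3) gives $F_k\ge-2\epsilon N-B'$. Together with (11), this yields $|F_k|\le3\epsilon N$ for all $k\ge1$ and large $N$.

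For $1\le i\le j\le\xi_0N$, apply (3) with the indices in reverse order:
$$\sum_{k=i}^jg_k=\sum_{k=i}^j\frac{F_k-F_{k+1}}{\beta_k}\le\frac{6\epsilon N}{\beta(\xi_0)}=\frac{\sigma N}2 .$$
The indices in $(\xi_0N,N-1]$ add at most $\sigma N/2$ to any sum. Lemma 24, with $e_k=g_k$ for $k<N$ and $e_N=0$, gives $E\le\eta$. $\square$

The next lemma is a standard compactness argument, of the kind used for semi-uniform ergodic theorems [19].

**Lemma 26 (Uniform lower averages).** Let $Z_1\supseteq Z_2\supseteq\cdots$ be compact subsets of $\mathbb X\times\mathbb U$ with intersection $Z$. Let $g:\mathbb X\times\mathbb U\to\mathbb R$ be bounded and continuous at every point of $Z$, and let $c\in\mathbb R$. Suppose that every infinite trajectory in $Z$ satisfies
$$\limsup_{T\to\infty}\frac1T\sum_{k<T}g(x_k,u_k)>c.$$
Then there are $n$ and $B'\ge0$ such that every finite trajectory in $Z_n$ satisfies $\sum_{k<T}g(x_k,u_k)\ge(c+1/n)T-B'$.

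*Proof.* We claim that, for some $n$, every trajectory of length $n$ in $Z_n$ has a nonempty initial piece on which $g$ averages at least $c+1/n$. Otherwise, choose a counterexample for each $n$. A diagonal subsequence converges to an infinite trajectory in $Z$, all of whose initial pieces have average at most $c$. This contradicts the hypothesis.

Given a trajectory in $Z_n$, split off such pieces until fewer than $n$ steps remain. The remainder contributes a bounded amount. $\square$

**Lemma 27 (Bounds on the Lyapunov function).** Let Assumptions 14 and 15 hold. For every $\eta>0$ there is $r>0$ such that, for all large $N$, we have $\tilde W\ge-\eta$ on $\mathbb X$, and $\tilde W(x)\le\eta$ whenever $\|x\|_{\Omega_{\mathbb X}}\le r$.

*Proof.* We may assume $\bar\lambda>0$. Take $\sigma$ from Lemma 24 for the accuracy $\eta/2$ and $\Gamma=2\bar\lambda$, and put $\epsilon=\sigma/4$.

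Apply Lemma 26 to the closed $1/n$-neighborhoods of $\Omega$, with $g(x,u)=\lambda(x)$ and $c=\lambda^\star-\epsilon$. This gives $r_1>0$ and $B'$ such that every trajectory within distance $r_1$ of $\Omega$ satisfies
$$\sum_{k<T}\big(\lambda^\star-\lambda(x_k)\big)\le\epsilon T+B'.\tag{14}$$

*Lower bound.* Consider any input in (7). If the first sum is at least $2\bar\lambda$, the bracket is nonnegative. Otherwise, for every $\xi\in(0,1)$, at most
$$(1-\xi)N+\frac{2\bar\lambda}{\beta(\xi)\alpha(r_1)}$$
indices $k<N$ satisfy $\|(x_k,u_k)\|_\Omega>r_1$. Their number is thus $o(N)$, uniformly in the trajectory; this is a weak turnpike property as in [1].

Removing these indices and $k=N$ splits any interval of indices into $o(N)$ pieces to which (14) applies. All interval sums of $\lambda^\star-\lambda(x_k)$ are therefore at most $\epsilon N+o(N)\le\sigma N$. By Lemma 24, the second sum in (7) is at least $-\eta/2$. The first sum is nonnegative.

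*Upper bound.* By the definition of $\lambda^\star$, there are an infinite trajectory $(z_k,v_k)$ in $\Omega$ and a constant $B''$ such that
$$\sum_{k<T}\big(\lambda(z_k)-\lambda^\star\big)\le\epsilon T+B''\qquad\text{for all }T.$$
Together with (14), this bounds the sum of $\lambda(z_k)-\lambda^\star$ over any interval in $\mathbb I_{[0,N]}$ by $2\epsilon(N+1)+B'+B''$.

Since $\lambda$ is continuous at each point of the compact set $\Omega_{\mathbb X}$, there is $\epsilon'\in(0,\eta/2]$ such that $|\lambda(x)-\lambda(z)|\le\epsilon$ whenever $z\in\Omega_{\mathbb X}$ and $\|x-z\|\le\epsilon'$. Take $r$ and $M$ from Assumption 15 for $(z_k,v_k)$ and $\epsilon'$.

Let $\|x\|_{\Omega_{\mathbb X}}\le r$ and insert the tracking input into (7). The first sum is at most $\eta/2$. For large $N$, all interval sums of $\lambda(x_k)-\lambda^\star$ are at most
$$3\epsilon(N+1)+B'+B''+2\bar\lambda M\le\sigma N.$$
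By Lemma 24, the second sum is also at most $\eta/2$. $\square$

The last lemma uses the familiar principle that local controllability makes storage functions continuous, see e.g. [20].

**Lemma 28 (The periodic setting).** Assumption 4 implies Assumptions 14 and 15. Moreover, for the linear discount, each set
$$\mathbb X_{\rm pi}(C',N')=\Big\{x:V_N^\beta(x)-\tfrac{N+1}2\ell^\star+\lambda(x)+\bar\lambda\le C'\text{ for all }N\ge N'\Big\}$$
of [1] is contained in some $\mathbb X_C$.

*Proof.* The function $\tilde\ell$ is nonnegative on $\Omega$ and sums to zero over one period, so it vanishes on $\Omega$. Consequently, any trajectory of length $M'$ in $\Omega$ that ends at its initial state costs exactly $M'\ell^\star$.

Let $x^j\to z\in\Omega_{\mathbb X}$, and steer $x^j$ to $z$ using Assumption 4(b). Every limit point of these trajectories lies in $\Omega$ and leads from $z$ to $z$. By continuity of $\ell$, their costs tend to $M'\ell^\star$. Their rotated costs therefore satisfy
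$$0\le\sum_{k<M'}\tilde\ell=\lambda(x^j)-\lambda(z)+o(1).$$
Steering from $z$ to $x^j$ gives the same inequality with $x^j$ and $z$ exchanged. Hence $\lambda(x^j)\to\lambda(z)$, which proves Assumption 14. It also follows that the rotated cost of steering $x^j$ to $z$ tends to zero.

For Assumption 15, steer to the nearest point of the finite set $\Omega_{\mathbb X}$. Then follow the orbit for fewer than $p^\star$ steps until $z_0$ is reached, and copy $(z_k,v_k)$. Only the first stage has nonzero rotated cost, and this cost is at most $\epsilon$ if $r$ is small.

Finally, let $x\in\mathbb X_{\rm pi}(C',N')$. Choose an integer $M>\max\{0,2C'/\alpha(\kappa)\}$ and $N\ge\max\{N',2M\}$. By (7), the optimal trajectory satisfies $\sum_k\beta_k\tilde\ell(x_k,u_k)\le C'$. Since $\beta_k\ge1/2$ for $k<M$, it comes within distance $\kappa$ of $\Omega$ before time $M$. From there the orbit is reached in $M'$ steps. Hence $x\in\mathbb X_C$ with $C=1+(M+M')\sup\tilde\ell$. $\square$
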